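\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\oR{\overline{\R}}
\def\la{\langle}\def\ra{\rangle}\def\lm{\lambda}\def\ve{\varepsilon}\def\ph{\varphi}
\def\ox{\bar x}\def\ov{\bar v}\def\oz{\bar z}\def\op{\bar p}
\def\gph{\operatorname{gph}}\def\qua{\operatorname{quad}}
\def\ind{\operatorname{ind}}\def\reg{\operatorname{reg}}\def\dist{\operatorname{dist}}

\title{\bf Metric Regularity and Morse Indices via Quadratic Bundles\\ in Finite and Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

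\noindent{\small{\bf Abstract}. We characterize metric regularity via quadratic bundles at arbitrary solutions of variational systems in $\R^n$ formed by a $\mathcal C^1$ mapping and the attentive subdifferential of a prox-regular function. Assume that either the nearby solutions are isolated, or the function is twice epi-differentiable outside a closed subset of the subdifferential graph of finite $(n-1)$-dimensional measure. Then metric regularity is equivalent to coherent orientation of the quadratic bundle, which also gives the exact modulus. For stationary points, this means that all forms in the bundle are nondegenerate and have the same Morse index. We then show that the last criterion fails in every infinite-dimensional separable Hilbert space. There is a $\mathcal C^{1,1}$ function, twice epi-differentiable off a hyperplane, whose gradient is globally metrically regular, while its Morse index jumps from $0$ to $1$ and a branch of tilt-stable minimizers ends in a fold. The conjecture of Drusvyatskiy, Mordukhovich, and Nghia on metric regularity at local minimizers is not settled here.\\[1ex]
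{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 90C31, 30C65}

\section{Introduction}

{\em Quadratic bundles} were introduced by Rockafellar \cite{roc} as robust second-order derivatives of extended-real-valued functions. Khanh, Mordukhovich, Phat, and Viet \cite{kmpv} proved that a stationary point of a prox-regular function on $\R^n$ is a {\em tilt-stable minimizer} exactly when the quadratic bundle is uniformly positive-definite. They also proposed to study infinite-dimensional versions of this theory.

Tilt stability is a special case of {\em metric regularity} of the subdifferential, i.e., of the Aubin property of the stationary point mapping. The latter also covers saddle points and allows several solution branches. It is natural to ask whether quadratic bundles detect it. Nondegeneracy of the forms in the bundle is necessary (cf.\ \cite{go22}), but the {\em fold} $t\mapsto-\frac12t|t|$ shows that it is not sufficient. For polyhedral variational inequalities, the missing condition is Robinson's {\em coherent orientation} \cite{rob,dr}. Gfrerer and Outrata \cite{go26} characterize the Aubin property of KKT mappings via quadratic bundles under additional second-order assumptions.

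The closest work is by Ouyang and Milzarek \cite{om}, who treat {\em definable} prox-regular and subdifferentially continuous functions. They use the constant sign of the Jacobian of a definable open mapping and propagate the inertia of Hessians of the Moreau envelope. In this way they prove the implication
\begin{equation}\label{om}
\big[\,\partial f\text{ is metrically regular at }(\ox,\ov),\;\; d^2f(\ox|\ov)\ge0\,\big]\;\Longrightarrow\;\partial f\text{ is strongly regular at }(\ox,\ov).
\end{equation}
This gives the definable case of the conjecture of Drusvyatskiy, Mordukhovich, and Nghia \cite[Conjecture~4.7]{dmn}, which asserts that metric regularity of the subdifferential at a local minimizer of such a function, definable or not, is always strong.

The question behind these results is whether {\em metric regularity forces the Morse index to be constant}. We show that the answer depends on the dimension.

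In $\R^n$, Theorems~\ref{main} and \ref{index} give a positive answer without definability or subdifferential continuity. The index condition is also sufficient, extends to nonsymmetric systems, and comes with the exact modulus. Sufficiency needs only prox-regularity. For necessity we assume either isolated solutions, or twice epi-differentiability outside a closed set of finite $(n-1)$-dimensional measure. The case of isolated solutions transfers to quadratic bundles the classical theory of discrete open mappings and a theorem of Guerra and Tione \cite{gt}. The additional ingredient is the removability result of Proposition~\ref{remov}.

In infinite dimensions the answer is negative, already when the exceptional set is a hyperplane. Theorem~\ref{hilbert} modifies the fold inside countably many disjoint narrow cones so that its gradient becomes globally metrically regular. Theorem~\ref{spiral} deduces that \eqref{om} fails for a $\mathcal C^{1,1}$ function on a Hilbert space, even with $d^2f(\ox|\ov)=\|\cdot\|^2$. The reference point in that example is a strong local minimizer on every finite-dimensional subspace, but not on the whole space. Thus we neither prove nor refute the conjecture from \cite{dmn}.

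Section~\ref{sec:prel} collects the tools we need, and Section~\ref{sec:bundle} relates quadratic bundles to Jacobians of normal maps. Section~\ref{sec:finite} contains the finite-dimensional characterizations, and Section~\ref{sec:hilbert} the constructions in Hilbert spaces. Section~\ref{sec:concl} lists the remaining questions.

\section{Preliminaries from Variational Analysis and Mapping Theory}\label{sec:prel}

We follow the terminology of \cite{rw,kmpv}. Let $f\colon\R^n\to\oR$ be l.s.c.\ and let $\ov\in\partial f(\ox)$. The {\em $f$-attentive $\ve$-localization} $T$ of the limiting subdifferential $\partial f$ has the graph
$$
\gph T:=\big\{(x,v)\in\gph\partial f\;\big|\;\|x-\ox\|<\ve,\ \|v-\ov\|<\ve,\ f(x)<f(\ox)+\ve\big\}.
$$
The function $f$ is {\em prox-regular} at $\ox$ for $\ov$ if there are $\ve,r>0$ such that
$$
f(x')\ge f(x)+\la v,x'-x\ra-\tfrac r2\|x'-x\|^2\quad\text{for }(x,v)\in\gph T,\ \|x'-\ox\|<\ve .
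$$
We always take $\ve$ small. Under subdifferential continuity, the graphs of $T$ and $\partial f$ agree near $(\ox,\ov)$. Since our statements about $f$ are local, we may add the indicator of a closed ball and assume that $f$ is bounded below.

The {\em second-order subderivative} $d^2f(x|v)$ is the lower epi-limit, as $t\downarrow0$, of the functions $w\mapsto2t^{-2}[f(x+tw)-f(x)-t\la v,w\ra]$. If the full epi-limit exists, $f$ is {\em twice epi-differentiable} at $x$ for $v$. A {\em generalized quadratic form} is a function
\begin{equation}\label{form}
q(w)=\tfrac12\la w,Aw\ra\ \text{ for }w\in L,\qquad q(w)=\infty\ \text{ for }w\notin L,
\end{equation}
where $L$ is a subspace and $A\colon L\to L$ is self-adjoint. We call $f$ {\em generalized twice differentiable} at $x$ for $v$ if it is twice epi-differentiable there and $d^2f(x|v)$ is such a form. The {\em quadratic bundle} $\qua f(\ox|\ov)$ consists of the forms that are epi-limits of $\frac12d^2f(x_k|v_k)$ along points of generalized twice differentiability with $(x_k,v_k,f(x_k))\to(\ox,\ov,f(\ox))$. In Hilbert spaces we use the same definitions with the norm topology.

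The next facts about the Moreau envelope $e_\lm f$ come from \cite[Proposition~13.37]{rw} and \cite{gtd}; see \cite[Propositions~2.3, 3.5, 3.6 and Corollary~2.6]{kmpv}.

\begin{Proposition}\label{moreau}
Let $f$ be prox-regular at $\ox$ for $\ov$, and let $\lm\in(0,1/r)$ be sufficiently small. Then $\ph:=e_\lm f$ is of class $\mathcal C^{1,1}$ around $\oz:=\ox+\lm\ov$, and for $z$ near $\oz$ the following hold:
\begin{itemize}
\item[\bf(i)] $v=\nabla\ph(z)$ if and only if $v\in T(x)$ for $x:=z-\lm v$. In this case $f(x)=\ph(z)-\frac\lm2\|v\|^2$.
\item[\bf(ii)] For such $(x,v)$, $f$ is generalized twice differentiable at $x$ for $v$ if and only if $\nabla^2\ph(z)$ exists. Then $q:=\frac12d^2f(x|v)$ satisfies $q\ge-\frac r2\|\cdot\|^2$ and $e_\lm q=\frac12\la\cdot,\nabla^2\ph(z)\cdot\ra$.
\end{itemize}
\end{Proposition}

A multifunction $\Gamma$ is {\em metrically regular} at $(\ox,\op)\in\gph\Gamma$ with modulus $\kappa$ if
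$$
\dist\big(x,\Gamma^{-1}(p)\big)\le\kappa\dist\big(p,\Gamma(x)\big)\quad\text{for }(x,p)\text{ near }(\ox,\op).
$$
The infimum of such $\kappa$ is denoted by $\reg\Gamma(\ox|\op)$. It equals the exact bound in the Aubin property of $\Gamma^{-1}$; see \cite[Theorem~9.43]{rw}. The regularity is {\em strong} if $\Gamma^{-1}$ also has a single-valued localization. We say that $\Gamma$ is {\em discrete} around $(\ox,\op)$ if $x$ is isolated in $\Gamma^{-1}(p)$ for all nearby $(x,p)\in\gph\Gamma$.

Let $D$ be an open subset of a Hilbert space $X$. We call $N\colon D\to X$ {\em $\kappa$-regular on $D$} if, for all $z\in D$ and $p\in X$, the closed ball with center $z$ and radius $\kappa\|p-N(z)\|$ meets $N^{-1}(p)$ whenever it lies in $D$. Such a mapping is open, and for $D=X$ it is globally metrically regular with modulus $\kappa$. In finite dimensions it satisfies $\|\nabla N(z)^{-1}\|\le\kappa$ at its points of differentiability.

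\begin{Proposition}\label{classic}
Let $D\subset\R^n$ be open and connected, and let $N\colon D\to\R^n$ be Lipschitz continuous.
\begin{itemize}
\item[\bf(i)] If $N$ is open and discrete, then $\det\nabla N$ does not take both positive and negative values on the set of differentiability points.
\item[\bf(ii)] Suppose that, almost everywhere, $\det\nabla N$ has one sign and $\|\nabla N^{-1}\|\le\kappa$. Then $N$ is discrete and $\kappa$-regular on $D$, and ${\rm length}(\gamma)\le\kappa\,{\rm length}(N\circ\gamma)$ for every path $\gamma$ in $D$.
\item[\bf(iii)] If $N=\nabla\ph$ in {\rm(ii)}, then the number of negative eigenvalues of $\nabla^2\ph$ is constant almost everywhere.
\end{itemize}
\end{Proposition}

These assertions are elementary for $n=1$. Assertion (i) follows from the Chernavskii--V\"ais\"al\"a theorem \cite{vai}, and (iii) is \cite[Theorem~1.1]{gt}. In (ii), openness and discreteness are Reshetnyak's theorem \cite[Theorem~I.4.1]{rick}, and the length estimate is \cite[Theorem~2.16]{mv} after multiplying $N$ by a constant. Then $\kappa$-regularity follows by lifting segments.

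The lifting theorem \cite[Theorem~II.3.2]{rick} will be used once more in this form. Let $N$ be discrete and open, and let $m$ distinct preimages of the initial point of a path be given. Then there are lifts starting at these points, each of which is either complete or leaves every compact subset of $D$. The number of them passing through a point at the same time does not exceed the absolute value of the local degree of $N$ there.

We also need a standard descent criterion; cf.\ \cite{ioffe}.

\begin{Lemma}\label{descent}
Let $N\colon X\to X$ be continuous. Suppose that whenever $N(x)\ne p$, there is $x'\ne x$ with
\begin{equation}\label{desc}
\|x'-x\|\le\kappa\big(\|N(x)-p\|-\|N(x')-p\|\big).
\end{equation}
Then $N$ is $\kappa$-regular on $X$.
\end{Lemma}
\begin{proof}
Fix $x_0$ and $p$, and put $g:=\kappa\|N(\cdot)-p\|$. Ekeland's variational principle gives $x$ with $g(x)+\|x-x_0\|\le g(x_0)$ and $g(x')+\|x'-x\|>g(x)$ for all $x'\ne x$. By \eqref{desc}, $N(x)=p$.
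\end{proof}

\section{Orientation and Morse Indices of Quadratic Bundles}\label{sec:bundle}

Here we attach determinants and indices to generalized quadratic forms and show that the Moreau envelope preserves them. The orthogonal projector onto $L$ is denoted by $P_L$.

\begin{Definition}\rm
Let $q$ be given by \eqref{form}, and let $M\in\R^{n\times n}$. The form $q$ is {\em nondegenerate} if $A$ is invertible. Its {\em Morse index} $\ind q$ is the number of negative eigenvalues of $A$. Put
$$
M_q:=P_LM|_L+A\colon L\to L,
$$
with $\det M_q:=1$ and $\|M_q^{-1}\|:=0$ when $L=\{0\}$. A set of forms is {\em coherently oriented with respect to $M$} if the numbers $\det M_q$ are all positive or all negative.
\end{Definition}

If $q\ge-\frac r2\|\cdot\|^2$ and $\lm<1/r$, then $e_\lm q=\frac12\la\cdot,H_q\cdot\ra$, where $H_q$ equals $A(I+\lm A)^{-1}$ on $L$ and $\lm^{-1}I$ on $L^\perp$. Hence $H_q$ has exactly $\ind q$ negative eigenvalues. The following correspondence underlies the proofs in \cite{kmpv}.

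\begin{Lemma}\label{hess}
In the setting of Proposition~{\rm\ref{moreau}}, the set $\{H_q\mid q\in\qua f(\ox|\ov)\}$ consists of all limits of $\nabla^2\ph(z_k)$ with $z_k\to\oz$. In particular, it is nonempty and compact.
\end{Lemma}
\begin{proof}
By Proposition~\ref{moreau}, the sequences $(x_k,v_k)$ admissible in the definition of the bundle correspond to the sequences $z_k\to\oz$ at which $\nabla^2\ph$ exists. Moreover, $\nabla^2\ph(z_k)=H_{q_k}$ for $q_k:=\frac12d^2f(x_k|v_k)$. Write
$$
q_k(w)=\tfrac12\sum_i\alpha_i^k\la w,u_i^k\ra^2
$$
with orthonormal bases $(u_i^k)_i$, numbers $\alpha_i^k\in[-r,\infty]$, and the convention $\infty\cdot0=0$. Along a subsequence, $u_i^k\to u_i$ and $\alpha_i^k\to\alpha_i$. Let $q$ be the form with these limiting data. The lower epi-inequality holds term by term, and $\sum_i\la w,u_i\ra u_i^k$ is a recovery sequence for $w$. Thus $q_k$ epi-converges to $q$ along this subsequence, and $H_{q_k}\to H_q$. Uniqueness of limits gives both inclusions.
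\end{proof}

\begin{Lemma}\label{jac}
Put $J_q:=M(I-\lm H_q)+H_q$. Then $\det J_q$ is a positive multiple of $\det M_q$. If these numbers are nonzero, then
$$
(I-\lm H_q)J_q^{-1}=M_q^{-1}P_L,\qquad\|J_q^{-1}\|\le(1+\lm\|M\|)\|M_q^{-1}\|+\lm .
$$
\end{Lemma}
\begin{proof}
We have $I-\lm H_q=(I+\lm A)^{-1}P_L$. Hence $P_LJ_q=M_q(I+\lm A)^{-1}P_L$, while $J_q=\lm^{-1}I$ on $L^\perp$. This block triangular structure gives the first claim. If $J_qh=p$, then $w:=(I-\lm H_q)h$ equals $M_q^{-1}P_Lp$, and $h=w+\lm(p-Mw)$. The other claims follow.
\end{proof}

The next elementary case of Jensen's lemma lets us pass from almost all points to all points.

\begin{Lemma}\label{jensen}
If a $\mathcal C^{1,1}$ function $\phi$ has a strict local minimum at $z\in\R^n$, then $\nabla^2\phi$ is positive-semidefinite on a set of positive measure in each neighborhood of $z$.
\end{Lemma}
\begin{proof}
Fix a small closed ball around $z$. For all small $v$, the minimizers of $\phi-\la v,\cdot\ra$ over it are interior points. The Lipschitz mapping $\nabla\phi$ sends the set of these minimizers onto a ball, so this set is not null. At almost all of its points the Hessian exists and is positive-semidefinite.
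\end{proof}

\section{Metric Regularity via Quadratic Bundles}\label{sec:finite}

We first show that, in finite dimensions, a metrically regular mapping cannot change its orientation across a set of finite area. The case $E=\emptyset$ is due to Fusek \cite{fusek}; we reprove it in Step~1. The $(n-1)$-dimensional Hausdorff measure is denoted by $\mathcal H^{n-1}$.

\begin{Proposition}\label{remov}
Let $N$ be $\ell$-Lipschitz and $\kappa$-regular on an open ball $D\subset\R^n$. Suppose that $N$ is directionally differentiable outside a relatively closed set $E\subset D$ with $\mathcal H^{n-1}(E)<\infty$. Then $\det\nabla N$ has one sign almost everywhere, and $N$ is discrete.
\end{Proposition}
\begin{proof}
For $n=1$, a continuous open mapping is strictly monotone, so let $n\ge2$. Denote by $\mathcal C$ the class of $\ell$-Lipschitz mappings that are $\kappa$-regular on $\R^n$. It is invariant under translations and closed under locally uniform convergence. A {\em blow-up} of $N$ at $z$ is a locally uniform limit of $[N(z+t_j\cdot)-N(z)]/t_j$ with $t_j\downarrow0$. Blow-ups of $N$, and of elements of $\mathcal C$, exist by the Arzel\`a--Ascoli theorem and belong to $\mathcal C$.

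\smallskip\noindent{\bf Step 1:} {\em $N$ is discrete on $D\setminus E$.} Otherwise, for some $z\notin E$, the positively homogeneous mapping $F:=N'(z;\cdot)\in\mathcal C$ vanishes at some $h\ne0$. A subsequence of the mappings $F(jh+\cdot)$ converges to some $F_\infty\in\mathcal C$. For fixed $s$, $w$ and large $j$, homogeneity gives
$$
F(jh+w+sh)=\tfrac{j+s}{j}\,F\big(jh+\tfrac{j}{j+s}w\big).
$$
Hence $F_\infty(w+sh)=F_\infty(w)$. The Lipschitz mapping $F_\infty$ thus sends a hyperplane onto $\R^n$, which is impossible.

\smallskip\noindent{\bf Step 2:} {\em Reduction to a flat interface.} By Proposition~\ref{classic}(i), the Jacobian has one sign on each component of $D\setminus E$. Suppose that both signs occur, and let $P$ be the union of the positive components. Since $\partial P\subset E\cup\partial D$, the set $P$ has finite perimeter, and its perimeter in $D$ is positive. By De Giorgi's theorem, its dilations about some point of $D$ converge locally in measure to an open halfspace $D_+$; see \cite[Proposition~3.62 and Theorem~3.59]{afp}. Let $D_-$ be the opposite open halfspace and $\Pi$ their common boundary.

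Take a blow-up $F$ of $N$ at this point. The bound $|\det\nabla N|\ge\kappa^{-n}$ and the weak$^*$ continuity of Jacobians give
\begin{equation}\label{signs}
\pm\det\nabla F\ge\kappa^{-n}\quad\text{a.e.\ in }D_\pm.
\end{equation}
Blow up once more at a point of $\Pi$ where $F|_\Pi$ is differentiable. This preserves \eqref{signs} and makes $F$ linear on $\Pi$. Hence we may assume that $F(\Pi)$ lies in a hyperplane $\Pi'$.

\smallskip\noindent{\bf Step 3:} {\em The fibers of $F$ are finite.} Let $p\notin\Pi'$, and let $\Omega$ be the component of $\R^n\setminus\Pi'$ containing $p$. Take $m$ distinct preimages of $p$ in $D_+$, all of norm at most $c$. Proposition~\ref{classic}(ii) applies to $F$ on $D_+$. For $p'\in\Omega$ with $\|p'-p\|<R$, lift the segment $[p,p']$ from these $m$ points. The lifts have length at most $\kappa R$. They stay away from $\Pi$, because the segment stays away from $\Pi'$. Therefore they are complete.

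For almost every $p'$, the mapping $F$ is differentiable with nonzero Jacobian at all preimages of $p'$. The local degrees there are $\pm1$, and so the $m$ endpoints are distinct. The area formula yields
$$
\tfrac m2R^n\le\ell^n(c+\kappa R)^n.
$$
Letting $R\to\infty$ gives $m\le2(\ell\kappa)^n$. The same bound holds in $D_-$. Thus each $p\notin\Pi'$ has at most $4(\ell\kappa)^n$ preimages, and openness extends this bound to $p\in\Pi'$.

Consequently $F$ is open and discrete, and \eqref{signs} contradicts Proposition~\ref{classic}(i). Hence $\det\nabla N$ has one sign almost everywhere, and $N$ is discrete by Proposition~\ref{classic}(ii).
\end{proof}

We can now prove the pointbased characterization for variational systems.

\begin{Theorem}\label{main}
Let $f\colon\R^n\to\oR$ be l.s.c.\ and prox-regular at $\ox$ for $\ov$, with attentive localization $T$. Let $G\colon\R^n\to\R^n$ be $\mathcal C^1$-smooth around $\ox$. Put $\Gamma:=G+T$, $\op:=G(\ox)+\ov$, $M:=\nabla G(\ox)$, and consider the assertions:
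\begin{itemize}
\item[\bf(i)] $\qua f(\ox|\ov)$ is coherently oriented with respect to $M$.
\item[\bf(ii)] $\Gamma$ is metrically regular at $(\ox,\op)$ and discrete around this point.
\item[\bf(iii)] $\Gamma$ is metrically regular at $(\ox,\op)$.
\end{itemize}
Then {\bf(i)} and {\bf(ii)} are equivalent, and they imply that
\begin{equation}\label{modulus}
\reg\Gamma(\ox|\op)=\max\big\{\|M_q^{-1}\|\;\big|\;q\in\qua f(\ox|\ov)\big\}.
\end{equation}
All three assertions are equivalent under the following condition:
\begin{itemize}
\item[\bf(E)] $f$ is twice epi-differentiable at $x$ for $v$ whenever $(x,v)\in\gph T$ is near $(\ox,\ov)$ and lies outside a fixed closed set of finite $\mathcal H^{n-1}$ measure.
\end{itemize}
\end{Theorem}
\begin{proof}
Take $\lm$ as in Proposition~\ref{moreau} with $\lm\|M\|<1$, and define
$$
N(z):=G\big(z-\lm\nabla\ph(z)\big)+\nabla\ph(z),\qquad R(x):=x-\lm G(x).
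$$
The mapping $N$ is Lipschitz around $\oz$, and $R$ is a local diffeomorphism at $\ox$. Proposition~\ref{moreau}(i) gives, near the reference points,
\begin{equation}\label{normal}
N^{-1}(p)=R\big(\Gamma^{-1}(p)\big)+\lm p.
\end{equation}
Hence $\Gamma$ is metrically regular, or discrete, exactly when $N$ is. Moreover,
\begin{equation}\label{compare}
\reg\Gamma(\ox|\op)\le\frac{\reg N(\oz|\op)+\lm}{1-\lm\|M\|}.
\end{equation}
Wherever $H:=\nabla^2\ph(z)$ exists, we have $\nabla N(z)=\nabla G(x)(I-\lm H)+H$ with $x=z-\lm\nabla\ph(z)$. By Lemma~\ref{hess}, the limits of these Jacobians as $z\to\oz$ form the compact set $\{J_q\mid q\in\qua f(\ox|\ov)\}$.

Assume {\bf(i)}. By Lemma~\ref{jac} and compactness, the maximum $\kappa$ in \eqref{modulus} is attained. On a small ball around $\oz$, the Jacobian of $N$ has one sign almost everywhere and is uniformly invertible. Applying Proposition~\ref{classic}(ii) on shrinking balls, we see that $N$ is discrete and
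$$
\reg N(\oz|\op)\le\max_q\|J_q^{-1}\|\le(1+\lm\|M\|)\kappa+\lm.
$$
This proves {\bf(ii)}. Letting $\lm\downarrow0$ in \eqref{compare} gives $\reg\Gamma(\ox|\op)\le\kappa$.

Assume next {\bf(iii)}, and fix $\mu>\reg\Gamma(\ox|\op)$. Let $H=\nabla^2\ph(z)$ exist at a point $z$ near $\oz$. Put $x:=z-\lm\nabla\ph(z)$ and $p:=N(z)$, and take a unit vector $w$. For small $t>0$ there is $x_t\in\Gamma^{-1}(p+tw)$ with $\|x_t-x\|\le\mu t$. The point $z_t:=R(x_t)+\lm(p+tw)$ satisfies
$$
N(z_t)=p+tw,\qquad x_t=z_t-\lm\nabla\ph(z_t),\qquad\|z_t-z\|\le(2\mu+\lm)t.
$$
Any cluster point $h$ of $(z_t-z)/t$ therefore satisfies
$$
\nabla N(z)h=w,\qquad\|h\|\le2\mu+\lm,\qquad\|(I-\lm H)h\|\le\mu.
$$
Let $z\to\oz$. It follows that every $J_q$ is invertible and, by Lemma~\ref{jac}, that $\|M_q^{-1}\|\le\mu$. This is the remaining inequality in \eqref{modulus}. If {\bf(ii)} holds, then $N$ is open and discrete near $\oz$. Proposition~\ref{classic}(i) shows that the nonzero numbers $\det J_q$ have one sign, which is {\bf(i)}.

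Finally, assume {\bf(iii)} and {\bf(E)}. For a prox-regular function, twice epi-differentiability is equivalent to proto-differentiability of the attentive localization \cite[Theorem~6.1]{pr}. The graph of the Lipschitz mapping $\nabla\ph$ is locally the image of $\gph T$ under a linear isomorphism. Hence $\nabla\ph$, and with it $N$, is directionally differentiable near $\oz$ outside a relatively closed set of finite $\mathcal H^{n-1}$ measure. Proposition~\ref{remov} on a small ball yields {\bf(ii)}.
\end{proof}

For stationary points, coherent orientation says that the Morse indices have equal parity. They then have to coincide.

\begin{Theorem}\label{index}
Let $f\colon\R^n\to\oR$ be l.s.c.\ and prox-regular at $\ox$ for $\ov$. The following are equivalent:
\begin{itemize}
\item[\bf(i)] All forms in $\qua f(\ox|\ov)$ are nondegenerate and have the same Morse index.
\item[\bf(ii)] $T$ is metrically regular at $(\ox,\ov)$ and discrete around this point.
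\end{itemize}
Under {\bf(E)}, discreteness can be omitted from {\bf(ii)}.
\end{Theorem}
\begin{proof}
Apply Theorem~\ref{main} with $G=0$. It remains to show that coherent orientation makes the index constant. As above, $N=\nabla\ph$ satisfies the assumptions of Proposition~\ref{classic}(ii) on a ball around $\oz$, where all existing Hessians are invertible. By Proposition~\ref{classic}(iii), almost all of them have the same index $k$.

Let $H=\nabla^2\ph(z)$ be any one of these Hessians, and let $\pi$ be the second-order Taylor polynomial of $\ph$ at $z$. Apply Lemma~\ref{jensen} to the two functions $\pm(\ph-\pi)+\frac\delta2\|\cdot-z\|^2$ with $\delta>0$. We obtain Hessians $H'$ and $H''$ of index $k$ with $H'\succeq H-\delta I$ and $H''\preceq H+\delta I$. For small $\delta$, this shows that $H$ has index $k$. Lemma~\ref{hess} and the invertibility of $H_q$ give $\ind q=k$ for every $q$ in the bundle.
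\end{proof}

\begin{Remark}\rm
For index $0$ and $\ov=0$, condition {\bf(i)} of Theorem~\ref{index} is the tilt stability criterion of \cite[Theorem~5.2]{kmpv}. Theorem~\ref{main} also applies to the KKT system for minimizing $f_0+g\circ c$, where $f_0$ and $c$ are of class $\mathcal C^2$ and $g$ is proper, l.s.c., and convex. One takes $f(x,y)=g^*(y)$ and $G(x,y)=(\nabla f_0(x)+\nabla c(x)^*y,\,-c(x))$.
\end{Remark}

The following global consequence is the statement that fails in the next section.

\begin{Corollary}\label{global}
Let $\ph\colon\R^n\to\R$ have a gradient that is Lipschitz, $\kappa$-regular on $\R^n$, and directionally differentiable outside a hyperplane. If $\ph-\la v,\cdot\ra$ has a local minimizer for some $v$, then $\ph$ is strongly convex on $\R^n$ with modulus $1/\kappa$.
\end{Corollary}
\begin{proof}
By Propositions~\ref{remov} and \ref{classic}(iii) on large balls, the index of $\nabla^2\ph$ is constant almost everywhere. No eigenvalue lies in $(-1/\kappa,1/\kappa)$. Let $z$ be the local minimizer, and apply Lemma~\ref{jensen} to $\ph-\la v,\cdot\ra+\frac1{4\kappa}\|\cdot-z\|^2$. It shows that the index is $0$. Thus $\nabla^2\ph\succeq\kappa^{-1}I$ almost everywhere.
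\end{proof}

\section{Loss of Tilt-Stable Minimizers in Hilbert Spaces}\label{sec:hilbert}

Step~3 of Proposition~\ref{remov} bounds the number of solution branches by a volume. In infinite dimensions there is room for infinitely many branches, and they can repair a fold.

\begin{Theorem}\label{hilbert}
Let $X$ be an infinite-dimensional separable Hilbert space, and let $e\in X$ be a unit vector. There is a function $u\colon X\to\R$ with globally Lipschitz gradient such that:
\begin{itemize}
\item[\bf(i)] $\nabla u$ is $2$-regular on $X$, and its fibers are at most countable.
\item[\bf(ii)] Outside the hyperplane $e^\perp$, $\nabla u$ is directionally differentiable and $u$ is twice epi-differentiable.
\item[\bf(iii)] $u(x)=\frac12\|x\|^2$ whenever $\la x,e\ra\le0$.
\item[\bf(iv)] $u(x)=\frac12\|x\|^2-\la x,e\ra^2$ on a neighborhood of the open ray $\{te\mid t>0\}$.
\end{itemize}
In particular, $\qua u(0|0)$ contains forms of Morse indices $0$ and $1$. For $t>0$, the function $u+t\la e,\cdot\ra$ has the tilt-stable minimizer $-te$ with modulus $1$ and the saddle point $te$, and these merge as $t\downarrow0$.
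\end{Theorem}

Write $X=\R\times Y$ and $x=(t,y)$, so that $e=(1,0)$. The building block modifies the saddle $\frac12(\|y\|^2-t^2)$ inside one narrow cone without changing its index. Its planar section is a piecewise quadratic monkey saddle, of the kind known from \cite[Example~BE.4]{kk}.

Put $K:=20000$ and define on $\R^2$ the function
$$
\Phi(\tau,\psi):=\begin{cases}
0,&|\tau|\ge\psi,\\
\frac K2(\psi-|\tau|)^2,&\psi/2\le|\tau|\le\psi,\\
\frac K4\psi^2-\frac K2\tau^2,&|\tau|\le\psi/2.
\end{cases}
$$
The values and first derivatives match along the interfaces. Thus $\nabla\Phi$ is continuous and piecewise linear, and $0\le\Phi_\psi\le\frac K2\max\{\psi,0\}$. For a unit vector $a\in Y$, let
$$
\tau:=t-\tfrac14\la y,a\ra,\qquad\psi:=\tfrac18\la y,a\ra-\tfrac1{10}\|y\|,
$$
$$
W_a(x):=\Phi(\tau,\psi),\qquad U_a(x):=\tfrac12\big(\|y\|^2-t^2\big)-W_a(x),\qquad\Lambda_a:=\big\{x\;\big|\;|\tau|\le\psi\big\}.
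$$
The functions $W_a$ and $U_a$ are positively homogeneous of degree $2$, and $\Lambda_a$ is a closed cone.

\begin{Lemma}\label{lens}
The following assertions hold:
\begin{itemize}
\item[\bf(i)] $W_a$ vanishes outside $\Lambda_a$, and $\nabla W_a$ is Lipschitz with a constant $\ell_0$ independent of $a$.
\item[\bf(ii)] If $(t,y)\in\Lambda_a$ and $s:=\la y,a\ra$, then $\|y-sa\|\le\frac34s$ and $\frac9{40}s\le t\le\frac{11}{40}s$.
\item[\bf(iii)] $\nabla U_a$ is directionally differentiable and $2$-regular on $X$, and its fibers are at most countable.
\item[\bf(iv)] There is $d_a\in\Lambda_a$ with $\|d_a\|\le\frac13$ and $\nabla U_a(d_a)=e$.
\end{itemize}
\end{Lemma}
\begin{proof}
For $y\ne0$ we have
\begin{equation}\label{grad}
\nabla U_a(t,y)=\Big(-t-\Phi_\tau,\;\;y+\tfrac14\Phi_\tau a-\tfrac18\Phi_\psi a+\tfrac1{10}\Phi_\psi\frac{y}{\|y\|}\Big).
\end{equation}
The quantities $\Phi_\tau$ and $\Phi_\psi$ are Lipschitz functions of $x$ bounded by a constant multiple of $\|y\|$, while $W_a=O(\|y\|^2)$. Together with the inequality
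$$
\|y\|\,\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le2\|y-y'\|,
$$
this proves {\bf(i)}. On $\Lambda_a$ we have $s\ge\frac45\|y\|$ and $|\tau|\le\psi\le s/40$, which gives {\bf(ii)}.

Let us verify {\bf(iii)}. Directional differentiability follows from \eqref{grad} when $y\ne0$ and from homogeneity at the origin. Near the remaining points, $W_a$ vanishes.

Suppose first that $Y$ is finite-dimensional. We claim that, off the null set formed by $\{y=0\}$ and the interfaces, the Hessian form $Q$ of $U_a$ has two properties:
\begin{equation}\label{gap}
Q\ge\tfrac12\|\cdot\|^2\text{ on a hyperplane},\qquad Q(w)\le-\|w\|^2\text{ for some }w\ne0.
\end{equation}
This is clear outside $\Lambda_a$. For $w=(h,k)\in\R\times Y$, put
$$
\dot\tau:=h-\tfrac14\la k,a\ra,\qquad\dot\psi:=\la\nabla\psi(y),k\ra,\qquad B(k):=-\la k,\nabla^2\psi(y)k\ra.
$$
Then $|\dot\psi|\le\frac9{40}\|k\|$ and
$$
B(k)=\frac1{10\|y\|}\Big(\|k\|^2-\frac{\la k,y\ra^2}{\|y\|^2}\Big)\ge0.
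$$

In the two regions $\psi/2<\pm\tau<\psi$, we have
$$
Q(w)=\|k\|^2-h^2-K(\dot\psi\mp\dot\tau)^2+K(\psi-|\tau|)B(k).
$$
On the hyperplane $\dot\psi=\pm\dot\tau$ we get $|h|\le\frac12\|k\|$, and hence $Q(w)\ge\frac12\|w\|^2$. Moreover, $Q(1,0)=-1-K$.

In the region $|\tau|<\psi/2$, we have
$$
Q(w)=\|k\|^2-h^2+K\dot\tau^2-\tfrac K2\dot\psi^2+\tfrac K2\psi B(k).
$$
Since $\frac32h^2\le3\dot\tau^2+\frac3{16}\|k\|^2$, the estimate $Q(w)\ge\frac12\|w\|^2$ holds whenever $\dot\psi=0$. Next take $w=(\frac14,a)$, and put $\rho:=\la y,a\ra/\|y\|\in[\frac45,1]$. Then $\dot\tau=0$ and $\dot\psi=\frac18(1-\frac45\rho)\ge\frac1{40}$. The identity
$$
\big(1-\tfrac45\rho\big)^2=\big(\rho-\tfrac45\big)^2+\tfrac9{25}(1-\rho^2)
$$
shows that $\dot\psi^2\ge\frac9{1600}(1-\rho^2)$. Therefore
$$
\psi B(a)=\tfrac1{80}\big(\rho-\tfrac45\big)(1-\rho^2)\le\tfrac1{400}(1-\rho^2)\le\tfrac12\dot\psi^2,
$$
and so $Q(w)\le1-K/6400<-2<-\|w\|^2$. This proves \eqref{gap}.

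By the min-max principle, almost everywhere the smallest eigenvalue of $\nabla^2U_a$ is at most $-1$ and all the others are at least $\frac12$. Proposition~\ref{classic}(ii) shows that $\nabla U_a$ is discrete and $2$-regular.

Now let $Y$ be arbitrary. The $Y$-component of \eqref{grad} has the form $\alpha y+\beta a$ with $\alpha\ge1$. Hence, for each finite-dimensional subspace $V\ni a$ of $Y$, we have $\nabla U_a(x)\in\R\times V$ if and only if $x\in\R\times V$. Given a point and a target value, choose $V$ so that both lie in $\R\times V$. The finite-dimensional case then proves {\bf(iii)}.

For {\bf(iv)}, put $m:=40/(11K)$ and $d:=(\frac{11}{40}-m,\,a)$. At this point $\psi=\frac1{40}$ and $\tau=\frac1{40}-m\in(\psi/2,\psi)$, so that $\Phi_\psi=-\Phi_\tau=\frac{40}{11}$. Formula \eqref{grad} gives
$$
\nabla U_a(d)=(b,0),\qquad b:=\tfrac{40}{11}-\tfrac{11}{40}+m>3.3.
$$
Since $\|d\|<1.1$, we can take $d_a:=d/b$.
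\end{proof}

Assertion {\bf(iv)} is the key point. Inside the cone the gradient moves in the direction $+e$, which is exactly the direction that the fold misses. We now attach such cones near every point of the fold.

\begin{proof}[Proof of Theorem~\ref{hilbert}]
Let $a_0,a_1,\dots$ be an orthonormal basis of $Y$. For $k\ge1$, choose nonzero vectors $y_k\in{\rm span}\{a_0,\dots,a_{k-1}\}$ so that every point of $Y$ is a cluster point of $(y_k)$. Put $c_k:=(1/k,y_k)$ and $\Lambda_k:=c_k+\Lambda_{a_k}$, and define
\begin{equation}\label{u}
u(t,y):=\tfrac12\|y\|^2-\tfrac12t|t|-\sum_{k\ge1}W_{a_k}\big((t,y)-c_k\big).
\end{equation}

\noindent{\bf Step 1:} {\em Position of the cones.} Write $s_k:=\la y,a_k\ra=\la y-y_k,a_k\ra$. By Lemma~\ref{lens}(ii), the points of $\Lambda_k$ satisfy
\begin{equation}\label{cones}
\|y-y_k-s_ka_k\|\le\tfrac34s_k,\qquad\tfrac1k+\tfrac9{40}s_k\le t\le\tfrac1k+\tfrac{11}{40}s_k.
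\end{equation}
Thus $\Lambda_k$ lies in $\{t>0\}$. It misses the axis $\{y=0\}$ because $y_k\ne0$.

Suppose that $(t,y)\in\Lambda_j\cap\Lambda_k$ with $j<k$. The vector $a_k$ is orthogonal to $y_j$ and $a_j$, and hence $s_k\le\frac34s_j$. Then \eqref{cones} gives
$$
\tfrac1j+\tfrac{36}{160}s_j\le t\le\tfrac1k+\tfrac{33}{160}s_j,
$$
which is impossible since $s_j\ge0$. So the cones are pairwise disjoint.

The family is also locally finite in $\{t>0\}$. Indeed, $\la y,a_k\ra\to0$ for each $y$. Hence the last inequality in \eqref{cones} fails, for all large $k$, on a fixed neighborhood of any point with $t>0$. Near such a point, $u$ therefore equals either $\frac12(\|y\|^2-t^2)$, or $U_{a_k}(\cdot-c_k)$ plus an affine function. This proves {\bf(iii)} and {\bf(iv)}.

\smallskip\noindent{\bf Step 2:} {\em Smoothness.} Let $W$ be the sum in \eqref{u}, and let $V$ be the sum of the gradients of its terms. At any two points $x$ and $x'$, at most two terms contribute. Consequently
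$$
\|V(x')-V(x)\|\le2\ell_0\|x'-x\|,\qquad|W(x')-W(x)-\la V(x),x'-x\ra|\le\ell_0\|x'-x\|^2.
$$
Thus $\nabla W=V$, and $\nabla u$ is globally Lipschitz. By Step~1 and Lemma~\ref{lens}(iii), its fibers are at most countable and it is directionally differentiable when $t\ne0$. At such points, integration along segments shows that the second-order difference quotients of $u$ converge along every convergent sequence of directions. This proves {\bf(ii)}.

\smallskip\noindent{\bf Step 3:} {\em Metric regularity.} We check \eqref{desc} for $N=\nabla u$ and $\kappa=2$. Let $x=(t,y)$ and $p=(\sigma,v)\ne\nabla u(x)$.

If $t\ne0$, then $\nabla u$ agrees near $x$ with a mapping that is $2$-regular on $X$. For small $\delta>0$, this gives $x'$ with
$$
\nabla u(x')=\nabla u(x)+\delta\big(p-\nabla u(x)\big),\qquad\|x'-x\|\le2\delta\|p-\nabla u(x)\|,
$$
and \eqref{desc} follows.

Let $t=0$, so that $\nabla u(x)=x$. If $\sigma\le0$, take $x':=p$. If $\sigma>0$, choose indices $k\to\infty$ along which $y_k\to v$, and put $x_k:=c_k+\sigma d_{a_k}\in\Lambda_k$. By Lemma~\ref{lens}(iv) and homogeneity,
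$$
\nabla u(x_k)=\big(-\tfrac1k,y_k\big)+\sigma e\longrightarrow p,\qquad\limsup\|x_k-x\|\le\|v-y\|+\tfrac\sigma3<2\|p-x\|.
$$
Hence \eqref{desc} holds with $x':=x_k$ for large $k$. Lemma~\ref{descent} completes the proof of {\bf(i)}. The final assertions of the theorem are immediate from {\bf(iii)} and {\bf(iv)}.
\end{proof}

Next we rotate the normal of the fold slowly as the origin is approached. The negative curvature then becomes invisible to the second-order subderivative, and \eqref{om} fails.

\begin{Theorem}\label{spiral}
On every infinite-dimensional separable Hilbert space $X$ there is a function $g$ with globally Lipschitz gradient, $g(0)=0$, and $\nabla g(0)=0$, such that:
\begin{itemize}
\item[\bf(i)] $\nabla g$ is $4$-regular on $X$.
\item[\bf(ii)] $g$ is generalized twice differentiable at $0$ for $0$, with $d^2g(0|0)=\|\cdot\|^2$. On every finite-dimensional subspace, $g(x)=\frac12\|x\|^2+o(\|x\|^2)$ as $x\to0$.
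\item[\bf(iii)] $\nabla g$ is not strongly regular at $(0,0)$, and $0$ is not a local minimizer of $g$ on $X$.
\end{itemize}
\end{Theorem}
\begin{proof}
Identify $X$ with $L^2([0,1];\mathbb C)$, regarded as a real Hilbert space, and let $e\equiv1$. The operator $(Sx)(\xi):=i\xi x(\xi)$ is skew-adjoint with $\|S\|\le1$. The operators $O(s):=\exp(sS)$ are isometries. By the Riemann--Lebesgue lemma, $O(s)e$ tends weakly to $0$ as $|s|\to\infty$.

Take $u$ from Theorem~\ref{hilbert}, and let $\ell$ be a Lipschitz constant of $\nabla u$. For $\eta\in(0,\frac15)$, define
$$
\Psi(x):=O(\eta\ln\|x\|)x,\qquad\Psi(0):=0,\qquad g:=u\circ\Psi.
$$
The mapping $\Psi$ is odd and preserves norms. Its inverse is obtained by replacing $\eta$ with $-\eta$. For $x\ne0$,
$$
\nabla\Psi(x)w=O(\eta\ln\|x\|)\Big(w+\eta\frac{\la x,w\ra}{\|x\|^2}Sx\Big).
$$
Hence $\Psi$ and $\Psi^{-1}$ are $(1+\eta)$-Lipschitz, and $\|\nabla^2\Psi(x)\|\le C\eta/\|x\|$ with an absolute constant $C$. We have $\nabla g(x)=\nabla\Psi(x)^*\nabla u(\Psi(x))$ and $\|\nabla u(\Psi(x))\|\le\ell\|x\|$. It follows that $\nabla g(0)=0$ and that $\nabla g$ is globally Lipschitz.

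Write $g=\frac12\|\cdot\|^2-\omega\circ\Psi$ with $\omega:=\frac12\|\cdot\|^2-u$. Since $\omega$ vanishes on the halfspace $\la z,e\ra\le0$, we have
$$
|\omega(z)|\le\tfrac{\ell+1}2\la z,e\ra^2,\qquad\|\nabla\omega(z)\|\le(\ell+1)|\la z,e\ra|.
$$
Furthermore, $\la\Psi(x),e\ra=\la x,O(-\eta\ln\|x\|)e\ra$. By weak convergence, $\la\Psi(\delta w),e\ra=o(\delta)$ as $\delta\downarrow0$, uniformly for $w$ in compact sets. With the same uniformity,
\begin{equation}\label{expand}
g(\delta w)=\tfrac12\delta^2\|w\|^2+o(\delta^2),\qquad\nabla g(\delta w)=\delta w+o(\delta).
\end{equation}
This proves {\bf(ii)}.

For {\bf(i)}, fix $\eta$ with $16C\ell\eta<1$, and check \eqref{desc} with $\kappa=4$. At $x=0$, it holds with $x':=\delta p$ and small $\delta$ by \eqref{expand}. Let $x\ne0$, and let $d$ be the unit vector in the direction of $p-\nabla g(x)$. Since $\nabla u$ is $2$-regular, there is $z_\delta$ with
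$$
\nabla u(z_\delta)=\nabla u(\Psi(x))+\delta\big(\nabla\Psi(x)^*\big)^{-1}d,\qquad\|z_\delta-\Psi(x)\|\le2(1+\eta)\delta.
$$
The point $x':=\Psi^{-1}(z_\delta)$ satisfies $\|x'-x\|\le3\delta$ and
$$
\nabla g(x')=\nabla g(x)+\delta d+\big(\nabla\Psi(x')-\nabla\Psi(x)\big)^*\nabla u(z_\delta).
$$
The last term has norm at most $3C\ell\eta\delta+o(\delta)$, which is less than $\delta/4$ for small $\delta$. Thus the distance from the gradient to $p$ drops by at least $3\delta/4$, and \eqref{desc} holds. Lemma~\ref{descent} gives {\bf(i)}.

Finally, put $x_t:=\Psi^{-1}(te)$ for $t>0$. Then $\|x_t\|=t$ and $g(x_t)=-t^2/2$. Since $\nabla\Psi$ is even and $\nabla u(te)=\nabla u(-te)$, we also have $\nabla g(x_t)=\nabla g(-x_t)$. This proves {\bf(iii)}.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

For prox-regular functions on $\R^n$, coherent orientation of the quadratic bundle characterizes metric regularity with isolated solutions and gives its exact modulus. Under condition {\bf(E)}, it characterizes metric regularity itself. For stationary points, it amounts to nondegeneracy together with a constant Morse index. In infinite dimensions, metric regularity does not prevent a change of the index, even across a hyperplane.

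Two questions remain open. The first is whether {\bf(E)} can be removed from Theorem~\ref{index}. By Moreau regularization, this is the gradient case of the question in \cite{bjlps} on the discreteness of Lipschitz quotient mappings of $\R^n$. Theorem~\ref{hilbert} shows that a positive answer must use finite-dimensionality. The second is whether Theorem~\ref{spiral} can hold with a true local minimizer at the origin, which would refute the Hilbert space version of the conjecture from \cite{dmn}. Our function decreases quadratically along each attached cone. Stopping this descent creates new folds, and we do not know how to repair them with a uniform Lipschitz bound.

\end{document}
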